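\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\Lev}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}

\title{Convex Bandits with Revealing Actions:\\ Beyond $d^{3/2}\sqrt T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic bandit convex optimization, a player minimizes an unknown convex function of $d$ variables from noisy values. The best known $T$-round regret is $\wt O(d^{3/2}\sqrt T)$, and the standard information-ratio analysis provably cannot improve on it. We show that this rate is not optimal. For every bounded convex function on every convex body, our algorithm has regret $\wt O(d^{17/12}\sqrt T)$, and a variant finds an $\epsilon$-optimal point with $\wt O(d^{11/4}/\epsilon^2)$ queries, in both cases up to lower-order terms. The algorithm follows a principle from online learning with feedback graphs: it pays for revealing actions. It learns the shape of the function at points that are polynomially worse than its current solution, and uses them to absorb the noise of an accelerated method that runs near the optimum.
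\end{abstract}

\section{Introduction}

In online learning with partial feedback, the action that a player chooses determines both what he pays and what he sees. \citet{ACDK} worked out how these two roles interact when the feedback is specified by a graph. For weakly observable graphs, they found that an optimal player must spend a carefully tuned number of rounds on \emph{revealing actions}: actions that he knows to be bad, and plays only for what they say about the good ones.

A graph states explicitly which actions inform on which. The same effect arises implicitly when the losses have structure, and the central example is \emph{bandit convex optimization}. Here the actions form a convex body in $\R^d$, the loss is convex, and the player observes one noisy loss value per round. We focus on the stochastic version, in which the loss function is fixed. The minimax regret grows like $\sqrt T$ up to logarithms \citep{AFHKR}, and the main open question is its dependence on $d$.

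A long line of work brought the upper bound down to $\wt O(d^{3/2}\sqrt T)$ \citep{LG,FHLM}, and \citet{BJLR} recently reached the same rate for adversarial losses. For many years the best lower bound was the $\Omega(d\sqrt T)$ of linear bandits \citep{DHK}, until \citet{RH} raised it to $\wt\Omega(d^{4/3}\sqrt T)$. There were good reasons to expect the true exponent to be $3/2$. Different methods arrive at it, and \citet{BLS} proved that the standard information-theoretic machinery cannot give anything smaller.

Our main result is that the exponent is at most $17/12$. We assume nothing about the function beyond convexity and boundedness. The same method improves the query complexity of noisy zeroth-order convex optimization from $\wt O(d^3/\epsilon^2)$ to $\wt O(d^{11/4}/\epsilon^2)$. We do not determine the exact regret exponent, which now lies between $16/12$ and $17/12$.

The gain comes from revealing actions. Say that the player wants to halve his error from $2\epsilon$ to $\epsilon$. Known methods make about $d^3/\epsilon^2$ queries at points whose excess loss is about $\epsilon$, and so pay regret $d^3/\epsilon$. Consider instead exploring at points whose excess loss is $H\gg\epsilon$. Each query costs more, but the signal is larger too, and the total price falls to $d^3/H$. Such exploration cannot tell an $\epsilon$-optimal point from a $2\epsilon$-optimal one. We show that it can nevertheless do most of the work.

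It does so in two ways. First, it finds coordinates in which the level set at height $H$ contains most of a standard Gaussian and yet has Gaussian width only $\wt O(d)$. Such a set may have long spikes, and the minimizer may be hidden at the tip of one, but a random direction has little correlation with any of them. Second, it keeps an accelerated method close to this level set. Acceleration is normally useless when noise dominates. Here the noise does little harm because the width is small, and $O(\sqrt d)$ gradient estimates near the optimum suffice. Each costs regret $d^2H^2/\epsilon^3$, where the factor $(H/\epsilon)^2$ is the price of using coordinates learned at the wrong height. The total is
\[
 \frac{d^3}{H}+\frac{d^{5/2}H^2}{\epsilon^3},
\]
which is of order $d^{17/6}/\epsilon$ at $H=d^{1/6}\epsilon$.

Several ingredients are borrowed. We estimate gradients in the manner of \citet{FKM}. The outer loop is Nesterov's method, interleaved with cheaper steps as in the gradient sliding of \citet{Lan}. Its oracle is the restricted Gaussian oracle of \citet{LST}, which we implement by projected Langevin dynamics \citep{BEL,Lehec}, with the observation noise serving as the thermal noise. Rounding a body by sampling is classical \citep{LV}. That good coordinates exist follows from \citet{Milman} and \citet{BK}. What is new, to our knowledge, is a way to find them with $\wt O(d^3/H^2)$ noisy queries, and their use to move the cost of noise from one height to another.

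Section~\ref{s:setting} defines the problem and states the main theorem. Section~\ref{s:algo} describes the algorithm and derives the theorem from three lemmas. The two principal ones are proved in Sections~\ref{s:round} and~\ref{s:descend}. The analysis of the sampler and two auxiliary inequalities are in the appendix.

\section{Problem Setting and Main Results}\label{s:setting}

Let $\K_0\subset\R^d$ be a known convex body, and let $f:\K_0\to[0,1]$ be an unknown convex function with infimum $f^\star$. On round $t$ the player queries a point $q_t\in\K_0$ and observes $f(q_t)+\xi_t$. Conditionally on the past and on $q_t$, the noise satisfies $\E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda\in\R$. We write $r(x)=f(x)-f^\star$. The \emph{regret} of a collection of queries is the sum of their values of $r$.

\subsection{Main Results}

\begin{theorem}\label{th:main}
There is a universal constant $C$ such that, for every convex body $\K_0\subset\R^d$, there are algorithms with the following guarantees for all convex $f:\K_0\to[0,1]$.
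\begin{enumerate}[label=(\roman*),nosep]
\item Given $T\ge8$, with probability at least $1-1/T$ the regret after $T$ rounds is at most
\[ d^{17/12}\sqrt T\,(\ln T)^C+(d\ln T)^C . \]
\item Given $\epsilon\in(0,\frac12]$, with probability at least $1-\epsilon$ a point with $r(x)\le\epsilon$ is found, and the number of queries is at most
\[ d^{11/4}\epsilon^{-2}\ln^C(8d/\epsilon)+\bigl(d\ln(8d/\epsilon)\bigr)^C . \]
\end{enumerate}
\end{theorem}

After an initial rounding of $\K_0$, the algorithms use only linear algebra and projections onto known convex sets.

\subsection{Conventions}

Put $L=\ln T$ and $D=(dL)^{50}$. The letter $C$ denotes universal constants, $Z$ is a standard Gaussian vector, $\B$ is the unit ball and $\Pi$ is Euclidean projection. We assume that $T\ge(dL)^{C_0}$ for a large constant $C_0$, since otherwise (i) is trivial. In particular $L$ exceeds any given constant.

By John's theorem we may assume $\B\subseteq\K_0\subseteq d\B$. Let $\K=(1-2/T)\K_0$ and let $x^\star$ minimize $f$ on $\K$, so that $r(x^\star)\le2/T$. A point is \emph{legal} if it is within distance $1/T$ of $\K$. The algorithm queries only legal points, and at these the subgradients of $f$ have norm at most $T$. We may therefore replace $f$ by $\inf_{y\in\K_0}\{f(y)+T|x-y|\}$, which makes $r$ convex, nonnegative and $T$-Lipschitz on $\R^d$. Define
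\[ \bar r(x)=r(x)+T^{30}\operatorname{dist}(x,\K). \]

\section{The \textsc{Halve} Algorithm}\label{s:algo}

The algorithm repeatedly halves its error. Each phase is given an accuracy $\epsilon\in[T^{-1/2},\frac12]$, a height $H\in[L^2\epsilon,dL^2\epsilon]$, and a point $x_0\in\K$ with $r(x_0)\le2\epsilon$. Put $B=L+D^{200}H$.

\begin{theorem}\label{th:phase}
With probability at least $1-T^{-2}$, \textsc{Halve} (Algorithm~\ref{a:halve}) returns a point $x\in\K$ with $r(x)\le\epsilon$, and its number of queries and its regret are at most, respectively,
\[
 B^2L^C\Bigl(\frac{d^3}{H^2}+\frac{d^{5/2}H^2}{\epsilon^4}\Bigr)
 \qquad\text{and}\qquad
 B^2L^C\Bigl(\frac{d^3}{H}+\frac{d^{5/2}H^2}{\epsilon^3}\Bigr).
\]
\end{theorem}

Exploration is described by a Gaussian distribution that lives at height $H$. Let $\Lev=\{x\in\K:r(x)\le H\}$.

\begin{definition*}[Probe]
A \emph{probe} is a pair $(b,A)$, with $b\in\K$ and $A$ a $d\times d$ matrix whose singular values are at least $T^{-2}$, such that $\E\,\bar r(b+AZ)\le H$. Its \emph{width} is $w=\E\sup_{x\in\Lev}\ip{Z}{A^{-1}(x-x_0)}$.
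\end{definition*}

For a unit vector $v$, conditioning on $\ip Zv>0$ and applying Jensen's inequality gives $\bar r(b+\sqrt{2/\pi}\,Av)\le2H$. These points are therefore within $2HT^{-30}$ of $\K$. Comparing support functions, and using $\bar r(b)\le H$ and convexity, we get
\begin{equation}\label{e:ball}
 b+\tfrac12A\B\subseteq\K,\qquad
 \bar r\le2H\ \text{ on } b+\tfrac12A\B,\qquad
 \bar r\le\tfrac32H\ \text{ on } b+\tfrac14A\B .
\end{equation}
Whenever a probe is in use, \emph{we work in the coordinates in which $A=I$}. Let $\sigma(v)=\sup_{x\in\Lev}\ip v{x-x_0}$, so that $w=\E\sigma(Z)$. Since $\Lev$ contains $x_0$, we have $w\ge\E\ip Z{x-x_0}_+$ for each $x\in\Lev$, and hence
\begin{equation}\label{e:radius}
 |x-x_0|\le3w\qquad\text{for all }x\in\Lev .
\end{equation}
For $\alpha\in(0,\frac12]$ put $p_\alpha(x)=(1-\alpha)x+\alpha b$ and $F_\alpha(x)=\E\,r(p_\alpha(x)+\alpha Z)$. The function $F_\alpha$ is smooth and convex, and
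\begin{equation}\label{e:F}
 r(p_\alpha(x))\le F_\alpha(x)\le(1-\alpha)r(x)+\alpha H .
\end{equation}

All queries are made in \emph{comparisons}: we query a point $q$, query $x_0$, and subtract the observations. To \emph{toss a coin at $q$}, we clip this difference to $[-B,B]$, divide by $B$, and round it without bias to $S\in\{\pm1\}$. Clipping changes the mean by at most $T^{-10}$, and a phase makes fewer than $T^2$ queries. By coupling, we may thus assume that the conditional mean of $S$ is exactly $m(q)=(f(q)-f(x_0))/B$. If $q=p_\alpha(x)+\alpha Z$, then Gaussian integration by parts gives
\begin{equation}\label{e:grad}
 \nabla F_\alpha(x)=\tfrac{1-\alpha}{\alpha}\,B\,\E[SZ].
\end{equation}
For $x\in\K$, this $q$ is illegal with probability at most $T^{-28}$. The algorithm then aborts, but in the analysis we continue with the fictitious value $S=m(q)$, which keeps \eqref{e:grad} exact. By Cauchy--Schwarz, that event contributes at most $T^{-10}$ to $\E[(1+S^2)|Z|^2]$.

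\subsection{Sampling with Bandit Feedback}

Given a probe, parameters $\alpha\in[1/D,\frac12]$ and $\Lambda\in[1,D]$, and a center $c\in\K$, define
\[
 \beta=\frac{dL}{\alpha H},\qquad V=\beta F_\alpha,\qquad
 U_c(x)=V(x)+\frac{|x-c|^2}{2\Lambda}.
\]
Let $\nu_c$ be the distribution on $\K$ with density proportional to $e^{-U_c}$.

\begin{alg}[$\textsc{Sample}(c)$]
Let $\gamma=\beta B(1-\alpha)/\alpha$, $\eta=2/\gamma^2$, $N=\lceil\Lambda L/\eta\rceil$ and $u_0=c$. For $k=0,\dots,N-1$, draw $Z_k$, toss a coin $S_k$ at $p_\alpha(u_k)+\alpha Z_k$, and set
\[ u_{k+1}=\Pi_\K\bigl(u_k-\eta\gamma S_kZ_k-\eta(u_k-c)/\Lambda\bigr). \]
Return $\Pi_\K(u_N+D^{-10}Z)$.
\end{alg}

The step size is the one for which the noise of the gradient estimate matches the noise of Langevin dynamics. The next lemma is proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{l:sample}
\textsc{Sample} makes $N\le\Lambda d^2L^3B^2/(\alpha^4H^2)$ comparisons, and its expected regret is at most $N\bigl((4\min_\K U_c+8d)/\beta+2\epsilon\bigr)$. If $|c-b|\le D$, then the law of its output is within total variation distance $D^{-2}$ of $\nu_c$.
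\end{lemma}

In the \emph{ideal execution} of a procedure, each call to \textsc{Sample} makes its queries as written, but its output is replaced by an exact draw from $\nu_c$, optimally coupled with the actual output. We call the center $c$ \emph{admissible} if $|c-b|\le D$.

\subsection{Rounding and Descent}

A phase uses two procedures, given in Sections~\ref{s:round} and~\ref{s:descend}. Together they call \textsc{Sample} at most $D$ times.

\begin{lemma}\label{l:round}
\textsc{Round} makes at most $B^2L^Cd^3/H^2$ queries. With probability $1-O(1/L)$, its ideal execution uses only valid probes and admissible centers, has regret at most $B^2L^Cd^3/H$, and returns a probe with $w\le3dL^{11}$ and $|x_0-b|\le D/2$.
\end{lemma}

\begin{lemma}\label{l:descend}
Given such a probe, the ideal execution of \textsc{Descend} uses only admissible centers and returns $\hat x\in\K$ with $\E\,r(\hat x)\le\epsilon/50$. Its number of queries and its expected regret satisfy the bounds of Theorem~\ref{th:phase}.
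\end{lemma}

\begin{alg}[\textsc{Halve}]\label{a:halve}
Perform $\lceil5L\rceil$ \emph{runs}. A run executes \textsc{Round}, then \textsc{Descend}, and then compares the resulting $\hat x$ with $x_0$ for $\lceil L^2/\epsilon^2\rceil$ times. It is aborted if it requests an illegal query, or if the sum of all the differences that it has observed exceeds
\[ \Theta=B^2L^{C_1}\bigl(d^3/H+d^{5/2}H^2/\epsilon^3\bigr), \]
where $C_1$ is a large constant. Among the completed runs, return the $\hat x$ with the smallest average difference. If there is none, return $x_0$.
\end{alg}

\subsection{Proofs of Theorems~\ref{th:phase} and~\ref{th:main}}

\begin{proof}[Proof of Theorem~\ref{th:phase}]
A run that is not aborted makes a deterministic number $N_0\ge L^2/\epsilon^2$ of comparisons. By the two lemmas, $N_0$ obeys the stated query bound, and $\epsilon N_0\le\Theta/100$ if $C_1$ is large. With probability at least $1-T^{-4}$, in every run all partial sums of the noise are at most $L\sqrt{N_0}\le\epsilon N_0$ in absolute value, and every final average is accurate to $\epsilon/4$. We work on this event.

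A comparison at $q$ has regret at most $f(q)-f(x_0)+4\epsilon$. The abort rule therefore limits the regret of each run to $2\Theta$, whatever happens in it.

Now consider one run, conditionally on the earlier ones. By Lemmas~\ref{l:round} and~\ref{l:descend} and Markov's inequality, with probability at least $3/4$ its ideal execution uses only valid probes and admissible centers, has regret at most $\Theta/2$, and produces $r(\hat x)\le\epsilon/2$. By Lemma~\ref{l:sample}, the probability that the coupling fails at an admissible center is at most $1/D$. Illegal requests are less likely still. A run with regret at most $\Theta/2$ does not reach the threshold $\Theta$. Hence each run is completed with $r(\hat x)\le\epsilon/2$ with probability at least $1/2$. Some run does so with probability at least $1-T^{-3}$, and then the returned point has $r\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
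For (i), start from any point of $\K$ and run \textsc{Halve} with $\epsilon=\frac12,\frac14,\dots$ and $H=L^2d^{1/6}\epsilon$, as long as $\epsilon\ge\epsilon_\star=d^{17/12}/\sqrt T$. Then play the last output in any remaining rounds. Since $B^2\le2L^2+2D^{400}H^2$, a phase has regret at most $L^Cd^{17/6}/\epsilon+(dL)^C$. There are at most $L$ phases, and the remaining rounds cost at most $2\epsilon_\star T$. Summing proves (i).

For (ii), take $T$ to be a large constant power of $8d/\epsilon$. Use $H=L^2d^{1/8}\epsilon'$ in the phase with accuracy $\epsilon'$, and stop after the first phase with $\epsilon'\le\epsilon$. A phase now makes at most $L^Cd^{11/4}/\epsilon'^2+(dL)^C$ queries.
\end{proof}

\section{Finding a Probe of Small Width}\label{s:round}

\textsc{Round} samples near a good point and stretches the probe in the directions of high variance. The difficulty is that the width depends on remote parts of $\Lev$ that the samples never visit. We show that low variance of the samples nevertheless certifies small width.

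We use two published results. The first is the convex domination theorem of \citet{Harge}. If the density of $X$ is a log-concave function times the density of $N(c,\Lambda I)$, as is the case for $\nu_c$, then
\begin{equation}\label{e:harge}
 \E g(X-\E X)\le\E g(\sqrt\Lambda\,Z)\qquad\text{for every convex }g .
\end{equation}
In particular, $X$ is sub-Gaussian with variance proxy $\Lambda$, and $\operatorname{Cov}X\preceq\Lambda I$.

The second is the Milman--Pisier theorem \citep{MP}, with Pisier's logarithmic bound on the Rademacher projection; see \citet[Section~2]{Milman}. For a convex body $Q$ in a Euclidean space of dimension at most $d$,
\begin{equation}\label{e:mp}
 \E\sup_{x\in Q}\ip Zx\le C\ln^2(2d)\,\max_{k\ge1}\ \sup_{\dim E=k}k\,\vol_k(P_EQ)^{1/k},
\end{equation}
where $P_E$ is the orthogonal projection onto $E$. The theorem is stated for symmetric bodies. The general case follows by applying it to $Q-Q$ and using the Rogers--Shephard inequality $\vol_k(P_E(Q-Q))\le4^k\vol_k(P_EQ)$.

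We also need two lemmas, which are proved in the appendix. The second is a version of a comparison due to \citet{BK}, who build on \citet{EL}.

\begin{lemma}\label{l:gibbs}
Let $U$ be smooth and convex, and let $X$ have density proportional to $e^{-U}$ on $\K$, with covariance $\Sigma$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every $u\in\K$, $\ \E\ip{\nabla U(X)}{X-u}\le d$.
\item For every subspace $E$ of dimension $k\ge1$, there is a random point $Y\in\Lev$, coupled with $X$, whose law depends only on $\Lev$ and $E$, such that
\[
 \E\ip{\nabla U(X)}{Y-X}\ge\frac{k\,\vol_k(P_E\Lev)^{1/k}}{\sqrt{2\pi e\,\tr(P_E\Sigma)/k}}-d .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:order}
There is a number $\kappa\in[1/(CL),1]$ such that, for every log-concave $X$ in $\R^d$ with covariance $\Sigma$ and every convex $1$-Lipschitz $g$,
\[ \E g(\E X+\kappa\Sigma^{1/2}Z)\le\E g(X)+T^{-33}\sqrt{\tr\Sigma}. \]
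\end{lemma}

By Lemma~\ref{l:gibbs}(i) and strong convexity, $X\sim\nu_c$ satisfies
\begin{equation}\label{e:three}
 \E U_c(X)+\frac{\E|X-u|^2}{2\Lambda}\le U_c(u)+d\qquad\text{for all }u\in\K .
\end{equation}

\begin{alg}[\textsc{Round}]
Let $\alpha=2/L^2$, $\Lambda=L^{16}$, $n=\lceil dL^{19}\rceil$, $J=\lceil2L\rceil$ and $\theta=1/J$. Start from $b=(1-\epsilon)x_0$ and $A=\epsilon I/(L\sqrt d)$. Repeat the following $J$ times, in the coordinates of the current probe.
\begin{enumerate}[nosep]
\item Let $c_1=x_0$. For $t=1,\dots,n$, obtain $X_t$ and $X_t'$ from two calls to $\textsc{Sample}(c_t)$, and set $c_{t+1}=X_t$.
\item Let $\bar X=\frac1n\sum_tX_t$ and $\hat\Sigma=\frac1{2n}\sum_t(X_t-X_t')(X_t-X_t')^\top$. Let $P$ project onto the span of the eigenvectors of $\hat\Sigma$ with eigenvalue above $L^{11}$.
\item Replace $b$ by $(1-\theta)b+\theta p_\alpha(\bar X)$, and $A$ by $A\bigl((1-3\theta)^2I+16P\bigr)^{1/2}$.
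\end{enumerate}
\end{alg}

\begin{proof}[Proof of Lemma~\ref{l:round}]
The query bound follows from Lemma~\ref{l:sample}. The vector $Z/(L\sqrt d)$ lies in $\frac12\B\subseteq\K$ except with probability $e^{-\Omega(L^2)}$. By convexity, the initial pair has $\E\,\bar r(b+AZ)\le4\epsilon\le H$. Its width is at most $T$, and $|x_0-b|\le Ld^{3/2}$ in its coordinates. Over all the iterations the least singular value of $A$ drops by a factor of at most $(1-3\theta)^{-J}\le e^6$, so it stays above $T^{-2}$.

Consider an iteration that starts from a probe of width $w$. We show that, with probability $1-O(L^{-2})$, it produces a probe of width
\begin{equation}\label{e:contract}
 w'\le w/2+dL^{11}.
\end{equation}
Translate so that $x_0=0$. Let $m_t$ and $\Sigma_t$ be the mean and covariance of $\nu_{c_t}$, and let $\bar m$ and $\Sigma$ be their averages over $t$.

\medskip\noindent\emph{Step 1: a good event.}
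Since $2\epsilon\le\alpha H$, \eqref{e:F} gives $V(0)\le2dL$. Apply \eqref{e:three} with $u=0$ and sum over $t$ to get
\[
 \sum_t\E V(X_t)\le3ndL,\qquad \E|X_t|^2\le6\Lambda ndL .
\]
Each of the following statements fails with probability $O(L^{-2})$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\frac1n\sum_t\int F_\alpha\,d\nu_{c_t}\le H/4$, and the regret of the iteration is at most $nNH$;
\item $|\bar X-\bar m|\le\frac14$, $\ |\frac1n\sum_t(m_t-c_t)|\le1$, and $\max_t|X_t|\le n^2$;
\item $\frac1n\sum_t\ip{c_t-m_t}{m_t}\le\Lambda dL^3$;
\item $\|\hat\Sigma-\Sigma\|\le\sqrt\Lambda$.
\end{enumerate}
The first three follow from Markov's inequality. In (a), the expectations are at most $3\alpha H$ and, by Lemma~\ref{l:sample} and $\min U_{c_t}\le V(c_t)$, at most $CnN\alpha H$. For (b), use $\E|\bar X-\bar m|^2\le\Lambda d/n$ and $\frac1n\sum_t(m_t-c_t)=X_n/n-(\bar X-\bar m)$. For (c), note that
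\[
 2\sum_t\ip{c_t-m_t}{m_t}\le\sum_t\bigl(|X_t|^2-|m_t|^2\bigr)
 =\sum_t|X_t-m_t|^2+2\sum_t\ip{X_t-m_t}{m_t}.
\]
The last sum is a martingale with variance at most $6\Lambda^2n^2dL$, so the right-hand side has expected absolute value at most $6n\Lambda dL$. Finally, Bernstein's inequality for martingales and a net of the sphere give $\|\hat\Sigma-\Sigma\|\le C\Lambda\sqrt{(d+L)/n}\le\sqrt\Lambda$ with probability $1-1/T$. From now on assume (a)--(d).

\medskip\noindent\emph{Step 2: the new pair is a probe.}
Since $\Sigma_t\preceq\Lambda I$, the vector $\Sigma_tZ/\sqrt\Lambda$ has covariance at most $\Sigma_t$. Decreasing the covariance of a Gaussian cannot increase the mean of a convex function. Apply Lemma~\ref{l:order} to $\bar r\circ p_\alpha$ in the original coordinates, where this function is $2T^{30}$-Lipschitz and $\K\subseteq d\B$. Averaging over $t$ and using convexity, \eqref{e:F} and (a), we get
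\[
 \E\,\bar r(G)\le H/2,\qquad\text{where } G=p_\alpha\bigl(\bar m+\kappa\Sigma Z'/\sqrt\Lambda\bigr)
\]
and $Z'$ is an independent copy of $Z$. Let $v=p_\alpha(\bar X)-p_\alpha(\bar m)$, so that $|v|\le\frac14$. By \eqref{e:ball}, the Gaussian vector
\[ G'=(1-2\theta)(b+Z)+\theta(b+v)+\theta G \]
has $\E\,\bar r(G')\le H$. Its mean is the new center. Its covariance is $(1-2\theta)^2I+a^2\Sigma^2$, where $a=\theta(1-\alpha)\kappa/\sqrt\Lambda$. By (d),
\[ \Sigma^2\succeq\tfrac12\hat\Sigma^2-\Lambda I\succeq\tfrac12L^{22}P-\Lambda I . \]
Since $a^2\Lambda\le\theta^2$ and $aL^{11}\ge L/C\ge6$, the covariance of $G'$ is at least $(1-3\theta)^2I+16P$. Hence the new pair is a probe.

\medskip\noindent\emph{Step 3: low variance implies small width.}
Let $E$ be a $k$-dimensional subspace of $\ker P$. For each $t$ apply Lemma~\ref{l:gibbs}(ii) to $X\sim\nu_{c_t}$. The mean $\bar y$ of $Y$ does not depend on $t$, and $|\bar y|\le3w$ by \eqref{e:radius}. We bound the two parts of $\nabla U_{c_t}$ separately. By convexity and \eqref{e:F},
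\[ \E\ip{\nabla V(X)}{Y-X}\le\sup_\Lev V\le\beta H\le dL^3 . \]
By \eqref{e:harge} applied to $\sigma$,
\begin{align*}
 \E\ip{X-c_t}{Y-X}&=\E\ip{X-m_t}{Y}-\tr\Sigma_t+\ip{m_t-c_t}{\bar y-m_t}\\
 &\le\sqrt\Lambda\,w+\ip{m_t-c_t}{\bar y-m_t}.
\end{align*}
By (b) and (c), the last term averages over $t$ to at most $3w+\Lambda dL^3$. By (d), $\tr(P_E\Sigma)\le2kL^{11}$. We average the inequality of the lemma over $t$ and use the convexity of $s\mapsto s^{-1/2}$ to obtain
\[
 k\,\vol_k(P_E\Lev)^{1/k}\le6L^{11/2}\bigl(3dL^3+4w/L^8\bigr).
\]
This holds for every such $E$, so \eqref{e:mp}, applied to $(I-P)\Lev$, gives
\[ \E\sigma\bigl((I-P)Z\bigr)\le C\bigl(dL^{21/2}+w/\sqrt L\bigr). \]
The update stretches the probe by at least $4$ on the range of $P$, and shrinks it by at most $2$ on $\ker P$. Since $\sigma$ is sublinear and $\E\sigma(PZ)\le w$,
\[
 w'\le2\,\E\sigma\bigl((I-P)Z\bigr)+\tfrac14\E\sigma(PZ)\le w/2+dL^{11}.
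\]

This proves \eqref{e:contract}. With probability $1-O(1/L)$ all $J$ iterations succeed, and the final width is at most $2^{-J}T+2dL^{11}\le3dL^{11}$. Each new center is a convex combination of the old one and $\bar X$. By (b), $|x_0-b|\le e^6n^2\le D/2$ throughout, and every $c_t$ is admissible. The regret bound follows from (a).
\end{proof}

\section{Accelerated Descent with Revealing Actions}\label{s:descend}

Fix a probe as in Lemma~\ref{l:round}. Let $\delta=\epsilon/C_2$ for a large constant $C_2$, and set
\[
 \alpha=\delta/H,\qquad\Lambda=L^{24},\qquad\beta=dL/\delta,\qquad R=9dL^{11},\qquad\K'=\K\cap(x_0+R\B).
\]
By \eqref{e:radius}, $x^\star\in\K'$. Every point of $\K'$ is admissible. We minimize
\[ \phi(x)=-\frac1\beta\ln\int_\K e^{-U_x(y)}\,dy . \]
If $Y\sim\nu_x$, then differentiation gives
\[
 \nabla\phi(x)=\ell\,(x-\E Y),\qquad
 \nabla^2\phi(x)=\ell\,\bigl(I-\operatorname{Cov}Y/\Lambda\bigr),\qquad\ell=\frac1{\beta\Lambda}.
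\]
Thus $\phi$ is convex and $\ell$-smooth, and one sample gives an unbiased estimate of its gradient. Note that $\ell R^2\le d\delta$.

Let $\psi(x)=\beta^{-1}\min_\K U_x$, so that $0\le\psi(x)\le r(x)+\delta$ on $\K$. We claim that
\begin{equation}\label{e:psi}
 |\phi-\psi|\le C\delta\qquad\text{on }\K' .
\end{equation}
Indeed, strong convexity bounds the integral by $e^{-\min U_x}(2\pi\Lambda)^{d/2}$. Conversely, $U_x\le3D^2$ on $b+\frac12\B$, by \eqref{e:ball} and \eqref{e:F}. Shrinking this ball towards the minimizer of $U_x$ gives a ball of radius $1/(6D^2)$ in $\K$ on which $U_x\le\min U_x+1$. The logarithm of the integral is therefore $-\min U_x+O(dL)$.

The revealing actions enter through $\Psi=F_{1/2}$. Its gradient is estimated with perturbations $H/(2\delta)$ times larger than those used for $\phi$.

\begin{alg}[\textsc{Descend}]
Let $M=\lceil\sqrt d\,\rceil$, $n=200M$, $\rho=\ell/M$, $G^2=4\alpha^2B^2d$ and $N'=\lceil R^2G^2/(n\delta^2)\rceil$. Set $y_0=z_0=v=x_0$. For $t=1,\dots,n$, with $M_t=M+t$:
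\begin{enumerate}[nosep]
\item Let $x_t=(M_{t-1}y_{t-1}+z_{t-1})/M_t$, $\ Y_t=\textsc{Sample}(x_t)$ and $\hat g_t=\ell(x_t-Y_t)$.
\item For $i=1,\dots,N'$, record $v_{t,i}=v$, draw $Z$, toss a coin $S$ at $p_{1/2}(v)+Z/2$, and update
\[ v\leftarrow\Pi_{\K'}\Bigl(v-\frac\delta{G^2}\bigl(\hat g_t+\alpha BSZ+\rho(v-z_{t-1})\bigr)\Bigr). \]
\item Let $z_t=\frac1{N'}\sum_iv_{t,i}$ and $y_t=(M_{t-1}y_{t-1}+z_t)/M_t$.
\end{enumerate}
Return $\hat x=p_\alpha(\textsc{Sample}(y_n))$.
\end{alg}

\begin{proof}[Proof of Lemma~\ref{l:descend}]
All centers lie in $\K'$. Write $g_t=\nabla\phi(x_t)$, $\zeta_t=g_t-\hat g_t$ and $\bar\Psi_t=\frac1{N'}\sum_i\Psi(v_{t,i})$.

\medskip\noindent\emph{The outer loop.}
Since $y_t-x_t=(z_t-z_{t-1})/M_t$ and $\ell/M_t\le\rho$, smoothness gives
\[ M_t\phi(y_t)\le M_t\phi(x_t)+\ip{g_t}{z_t-z_{t-1}}+\tfrac\rho2|z_t-z_{t-1}|^2 . \]
Convexity gives $M_t\phi(x_t)\le M_{t-1}\phi(y_{t-1})+\phi(x^\star)+\ip{g_t}{z_{t-1}-x^\star}$. With $\Phi_t=M_t(\phi(y_t)-\phi(x^\star))$, it follows that
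\begin{equation}\label{e:outer}
 \Phi_t-\Phi_{t-1}\le\ip{\hat g_t+\zeta_t}{z_t-x^\star}+\tfrac\rho2|z_t-z_{t-1}|^2 .
\end{equation}

\medskip\noindent\emph{The inner loop.}
By \eqref{e:grad}, step 2 is stochastic gradient descent on $h_t(z)=\ip{\hat g_t}z+\alpha\Psi(z)+\frac\rho2|z-z_{t-1}|^2$. We have $\E|\hat g_t|^2\le8D^2\delta^2$ by \eqref{e:three} with $u=b$. Also $2\rho R\le\delta$ and $\alpha B\ge D^{200}\delta$. So the stochastic gradients have second moment at most $G^2$. Put
\[ \mathcal R_t=\frac1{N'}\sum_i\ip{\nabla h_t(v_{t,i})}{v_{t,i}-x^\star}. \]
The iterate $v$ is never reset, so $|v-x^\star|^2$ telescopes across the rounds, and for every $t\le n$,
\[
 \sum_{s\le t}\E\mathcal R_s\le\frac{R^2G^2}{2\delta N'}+\frac{n\delta}2\le n\delta .
\]
Strong convexity of $h_t$, Jensen's inequality and $\Psi(x^\star)\le H$ give
\begin{equation}\label{e:inner}
 \ip{\hat g_t}{z_t-x^\star}+\tfrac\rho2|z_t-z_{t-1}|^2
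 \le\mathcal R_t+\delta-\alpha\bar\Psi_t+\tfrac\rho2\bigl(|z_{t-1}-x^\star|^2-|z_t-x^\star|^2\bigr).
\end{equation}

\medskip\noindent\emph{The noise.}
The point $z_t$ depends on $\zeta_t$, and this is where the width is used. Let $\tilde z=p_{1/2}(z_t)\in\K$, so that $r(\tilde z)\le\min\{1,\bar\Psi_t\}$. Since $\E\zeta_t=0$,
\[ \E\ip{\zeta_t}{z_t-x^\star}=2\,\E\ip{\zeta_t}{\tilde z-x_0}. \]
As $r(x_0)\le H/2$, the point $x_0+(\tilde z-x_0)/(1+2r(\tilde z)/H)$ lies in $\Lev$. Therefore
\[
 2\ip{\zeta_t}{\tilde z-x_0}\le2\sigma(\zeta_t)\Bigl(1+\frac{2r(\tilde z)}H\Bigr)
 \le\frac\delta4+\frac\alpha2\bar\Psi_t+T\Bigl(\sigma(\zeta_t)-\frac\delta8\Bigr)_+ .
\]
By \eqref{e:harge}, the mean of the last positive part is at most $(\beta\sqrt\Lambda)^{-1}\E(\sigma(Z)-dL^{13}/8)_+$. The function $\sigma$ is $R$-Lipschitz and $\E\sigma(Z)\le3dL^{11}$. Gaussian concentration bounds this quantity by $\delta/T^2$. Hence
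\begin{equation}\label{e:noise}
 \E\ip{\zeta_t}{z_t-x^\star}\le\delta+\tfrac\alpha2\E\bar\Psi_t .
\end{equation}

\medskip\noindent\emph{Conclusion.}
Add \eqref{e:outer}, \eqref{e:inner} and \eqref{e:noise}, and sum over the first $t$ rounds. By \eqref{e:psi} and $r(x^\star)\le\delta$, we have $\Phi_0\le M(2\epsilon+C\delta)$ and $\Phi_t\ge M_t(\psi(y_t)-C\delta)$. Also $\rho R^2\le M\delta$. So, if $C_2$ is large,
\[
 M_t\,\E\psi(y_t)+\frac\alpha2\sum_{s\le t}\E\bar\Psi_s\le2M\epsilon+Cn\delta\le3M\epsilon .
\]
With $t=n$, \eqref{e:F} and \eqref{e:three} give $\E\,r(\hat x)\le\E\psi(y_n)+d/\beta\le\epsilon/50$.

Step 2 makes $nN'\le B^2L^Cd^3/H^2$ comparisons. Their expected regret is at most $N'\sum_t(\E\bar\Psi_t+2\epsilon)\le CnN'H$.

Each of the $n+1=O(\sqrt d)$ calls to \textsc{Sample} makes $N\le B^2L^Cd^2H^2/\epsilon^4$ comparisons. From the definition of $\psi$,
\[ \psi(x_t)\le2\psi(y_t)+\ell|x_t-y_t|^2\le2\psi(y_t)+4\delta . \]
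Since $\E\psi(y_t)\le3\epsilon$, Lemma~\ref{l:sample} bounds the expected regret of each call by $CN\epsilon$. Adding the two contributions proves the lemma.
\end{proof}

The whole remaining gap to the lower bound comes from the $\sqrt d$ outer rounds. If polylogarithmically many sufficed, the same balance would give $H\approx d^{1/3}\epsilon$ and the exponent $4/3$. We leave open whether this is possible.

\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{l:sample}}\label{app:sample}

Write $U=U_c$ and $\mu=D^{-200}$. Then $H/B\le\mu$ and $\eta\le\mu$. The bound on $N$ follows from $\gamma\le dLB/(\alpha^2H)$.

\paragraph{Regret.}
By \eqref{e:grad}, $\gamma S_kZ_k+(u_k-c)/\Lambda$ is an unbiased estimate of $\nabla U(u_k)$. Its second moment is at most $4\gamma^2d+4\E U(u_k)$. Let $\bar U=\frac1N\sum_{k<N}\E U(u_k)$. The usual analysis of projected gradient descent gives, for every $u\in\K$,
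\[
 \bar U\le U(u)+\frac{|c-u|^2}{2\eta N}+4d+2\eta\bar U\le2U(u)+4d+\bar U/2 .
\]
So $\bar U\le4\min U+8d$. The $k$th comparison has expected regret at most $\E U(u_k)/\beta+2\epsilon$, which proves the regret bound.

\paragraph{Extracting a Brownian motion.}
Assume now that $|c-b|\le D$. By \eqref{e:ball} and \eqref{e:F}, $0\le U\le3D^2$ on $b+\frac12\B$, so $\bar U\le13D^2$. Let $m_k$ be the mean of $S_k$ given the past and $Z_k$. Then $\frac1N\sum_k\E|m_k|\le(\bar U/\beta+2\epsilon)/B\le D^3\mu$.

Couple $S_k$ with a fair sign $S_k^0$, independent of the past and of $Z_k$, so that they differ with probability $|m_k|/2$ at legal points. The vectors $-\sqrt\eta\,S_k^0Z_k$ are independent $N(0,\eta I)$. Using independent bridges, realize them as the increments of a Brownian motion $W$ over the intervals $[k\eta,(k+1)\eta]$. Since $\eta\gamma=\sqrt{2\eta}$,
\[
 u_{k+1}=\Pi_\K\bigl(u_k+\sqrt2(W_{(k+1)\eta}-W_{k\eta})-a_k\bigr),\qquad
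 a_k=\sqrt{2\eta}\,(S_k-S_k^0)Z_k+\frac\eta\Lambda(u_k-c).
\]
The conditional mean of $a_k$ given the past is $\eta\nabla U(u_k)$. By Cauchy--Schwarz, $\E|(S_k-S_k^0)Z_k|^2\le4d\sqrt{\E|m_k|}+2T^{-10}$. Hence
\begin{equation}\label{e:ak}
 \frac1N\sum_k\E|a_k|^2\le\eta D^3\sqrt\mu .
\end{equation}

\paragraph{The stationary diffusion.}
Let $Y$ be the reflected Langevin diffusion in $\K$ driven by $W$ \citep{Tanaka,Lehec}, started from an independent draw from its stationary law $\nu_c$. Thus $dY=\sqrt2\,dW-dQ$, where $dQ$ is $\nabla U(Y)\,ds$ plus an outer normal term. By convexity,
\begin{equation}\label{e:sub}
 \ip{u-Y_s}{dQ_s}\le\bigl(U(u)-U(Y_s)\bigr)ds\qquad\text{for all }u\in\K .
\end{equation}
Fix one interval. Shift time so that it is $[0,\eta]$, and normalize $W_0=Q_0=0$.

It\^o's formula for $|Y_s-b|^2$ and stationarity give $\E\int\ip{Y_s-b}{dQ_s}=d\eta$. Taking the supremum over $u\in b+\frac12\B$ in \eqref{e:sub} then shows $\E\int|dQ_s|\le2\eta(d+3D^2)\le8D^2\eta$. It\^o's formula for $|Y_s-Y_0|^2$, with $u=Y_0$ in \eqref{e:sub}, gives $\E|Y_s-Y_0|^2\le2ds$. So $\E|Q_s|^2\le8d\eta$ for $s\le\eta$. By integration by parts and H\"older's inequality,
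\[
 \E\int\ip{W_s}{dQ_s}=\E\ip{W_\eta}{Q_\eta}
 \le\|W_\eta\|_4\,\|Q_\eta\|_1^{1/2}\,\|Q_\eta\|_2^{1/2}\le\eta D^2\mu^{1/4}.
\]

\paragraph{Contraction.}
Let $\Delta_k$ be the difference between $u_k$ and the diffusion at the start of the $k$th interval. In the shifted time, $\Delta_k+Q_s=u_k-Y_s+\sqrt2W_s$. Put $e_k=\E U(u_k)-\int U\,d\nu_c$. By \eqref{e:sub} and stationarity,
\begin{align*}
 \E|\Delta_k+Q_\eta|^2&=\E|\Delta_k|^2+2\,\E\int\ip{\Delta_k+Q_s}{dQ_s}\\
 &\le\E|\Delta_k|^2+2\eta e_k+3\eta D^2\mu^{1/4}.
\end{align*}
By strong convexity, $2\,\E\ip{\Delta_k}{a_k}\ge2\eta e_k+\frac\eta\Lambda\E|\Delta_k|^2$. The projection gives $|\Delta_{k+1}|\le|\Delta_k+Q_\eta-a_k|$. On expanding the square the terms $e_k$ cancel, and
\[
 \E|\Delta_{k+1}|^2\le\Bigl(1-\frac\eta\Lambda\Bigr)\E|\Delta_k|^2+3\eta D^2\mu^{1/4}+2\sqrt{8d\eta\,\E|a_k|^2}+\E|a_k|^2 .
\]
By \eqref{e:three}, $\E|\Delta_0|^2\le2\Lambda\int U\,d\nu_c\le8D^3$. Since $\Lambda L\le N\eta\le D^2$, \eqref{e:ak} yields
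\[ \E|\Delta_N|^2\le8D^3/T+D^6\mu^{1/4}\le D^{-40}. \]

\paragraph{Total variation.}
Let $Y\sim\nu_c$. By the last bound, $u_N+D^{-10}Z$ and $Y+D^{-10}Z$ are within total variation distance $D^{-10}$. It remains to compare $Y$ with its translates. For $\tau\le\frac12$ and $u\in b+\frac12\B$, the relative entropy of $(1-\tau)Y+\tau u$ with respect to $Y$ is
\[ \E U((1-\tau)Y+\tau u)-\E U(Y)-d\ln(1-\tau)\le4D^2\tau . \]
Given $0<|v|\le\frac14$, take $\tau=2|v|$. The choices $u=b$ and $u=b+v/\tau$ give two laws that differ by a translation by $v$. By Pinsker's inequality, $Y+v$ and $Y$ are within total variation distance $4D\sqrt{|v|}$. This bound is trivial for larger $v$. Averaging over $v=D^{-10}Z$ gives at most $D^{-3}$. The final projection fixes $Y$, so the lemma follows. \qed

\subsection{Proof of Lemma~\ref{l:gibbs}}

Let $\mathsf h$ denote differential entropy. The law of $X$ minimizes $\E U-\mathsf h$ among distributions on $\K$. So for any $Y\in\K$, the point $X_s=(1-s)X+sY$ satisfies
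\begin{equation}\label{e:var}
 \E U(X_s)-\E U(X)\ge\mathsf h(X_s)-\mathsf h(X).
\end{equation}
If $Y=u$, the right-hand side is $d\ln(1-s)$. Differentiating at $s=0$ proves (i).

For (ii), let $\tau$ be the Knothe map, that is, the increasing triangular map from the law of $P_EX$ to the uniform distribution on $P_E\Lev$. Let $Y$ be the point of least norm in $\Lev$ with $P_EY=\tau(P_EX)$. Its law depends only on $\Lev$ and $E$. Let $\lambda_1,\dots,\lambda_k$ be the diagonal entries of the Jacobian of $\tau$ at $P_EX$. By change of variables, and since the Gaussian maximizes entropy for a given variance,
\[
 \varrho:=\exp\Bigl(\frac1k\,\E\sum_i\ln\lambda_i\Bigr)
 =\frac{\vol_k(P_E\Lev)^{1/k}}{e^{\mathsf h(P_EX)/k}}
 \ge\frac{\vol_k(P_E\Lev)^{1/k}}{\sqrt{2\pi e\,\tr(P_E\Sigma)/k}} .
\]
The vector $P_EX_s$ is an increasing triangular function of $P_EX$. Given $P_EX$, the remaining $d-k$ coordinates are scaled by $1-s$ and translated. Hence
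\begin{align*}
 \mathsf h(X_s)-\mathsf h(X)&=\E\sum_i\ln(1-s+s\lambda_i)+(d-k)\ln(1-s)\\
 &\ge k\ln(1-s+s\varrho)+(d-k)\ln(1-s),
\end{align*}
by the convexity of $x\mapsto\ln(1-s+se^x)$. Differentiating \eqref{e:var} at $s=0$ gives $\E\ip{\nabla U(X)}{Y-X}\ge k\varrho-d$. \qed

\subsection{Proof of Lemma~\ref{l:order}}

Write $X=\E X+\Sigma^{1/2}X'$ with $X'$ isotropic, and let $\tilde g(x)=g(\E X+\Sigma^{1/2}x)$. Stochastic localization \citep{Eldan,LeeV} provides a martingale of log-concave measures, starting at the law of $X'$, whose means $a_s$ and covariances $A_s$ satisfy
\[
 da_s=A_s\,dW_s,\qquad dA_s=\sum_iH_{i,s}\,dW_{i,s}-A_s^2\,ds .
\]
Here $H_{i,s}=\E_s[x_i\,xx^\top]$, where $x$ is a centered sample from the measure at time $s$. Let $\tau$ be the first time at which $\|A_s-I\|=\frac12$.

By \citet{Klartag}, a log-concave measure with covariance $A_s$ has Poincar\'e constant at most $C\|A_s\|\ln(2d)$. For a unit vector $v$, let $K=\E_s[\ip vx\,xx^\top]$. Before time $\tau$, Cauchy--Schwarz and the Poincar\'e inequality give
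\[ \|K\|_F^2=\E_s\bigl[\ip vx\,x^\top Kx\bigr]\le C\sqrt L\,\|K\|_F . \]
Since $v^\top\sum_iH_{i,s}^2v=\|K\|_F^2$, we have $\sum_iH_{i,s}^2\preceq CL\,I$.

Let $N_s$ be the martingale part of $A_{s\wedge\tau}$. By It\^o's formula, $e^{-C\lambda^2Ls}\tr e^{\lambda N_s}$ is a supermartingale for every real $\lambda$. The drift of $A_{s\wedge\tau}$ has norm at most $\frac14$ up to time $\frac19$. Thus $\mathbb P(\tau\le t)\le2d\,e^{-1/(CLt)}$ for $t\le\frac19$. This is at most $T^{-66}$ for $t=1/(C'L^2)$, with $C'$ a large constant.

Define $\tilde a_s=a_{s\wedge\tau}+W_s-W_{s\wedge\tau}$, a martingale whose diffusion matrix is always at least $I/2$. The function $u(s,x)=\E\tilde g(x+\frac12W_{t-s})$ is convex in $x$, so It\^o's formula shows that $u(s,\tilde a_s)$ is a submartingale. Therefore
\[
 \E\tilde g(\tfrac12W_t)\le\E\tilde g(\tilde a_t)
 \le\E\tilde g(a_{t\wedge\tau})+\E\bigl|\Sigma^{1/2}(W_t-W_{t\wedge\tau})\bigr|
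 \le\E\tilde g(X')+T^{-33}\sqrt{\tr\Sigma},
\]
where the last step uses Jensen's inequality. Take $\kappa=\sqrt t/2$. \qed

\end{document}
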